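\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\BN}{\mathrm{BN}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{Are causal effects typically identifiable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification arguments in causal inference often discard an `atypical' set of models, such as those that violate faithfulness or a rank or completeness condition. With linear mechanisms or finite latent variables, this identifies many effects that the do-calculus cannot. We ask what it achieves nonparametrically, and give a complete answer for Bayesian networks with smooth positive densities on compact sample spaces and continuous latent variables. For every DAG and every collection of observational and experimental distributions, a continuous functional of the network is identifiable on a comeager set only if it is identifiable everywhere. For typical data, no comeager assumption even tightens the bounds on the functional. In particular the ID algorithm is complete for generic identification, and when it fails, every Borel assumption that restores identification holds only on a meager set. We also show that two causal graphs can be told apart on typical networks exactly when they entail different nested Markov constraints. All of this follows from an open mapping theorem: every small change of the data that respects these constraints is produced by a small change of any given network that explains the data.
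\end{abstract}

\section{Introduction}
Given a causal Bayesian network with observed variables $V$ and latent variables $W$, the \emph{identification problem} is to decide whether a causal effect is determined by the graph and the distribution of $X_V$. If the answer has to be right for every network, the problem is solved.

\begin{theorem}[\citealp{tian2002a,shpitser2006,huang2006}]\label{thm:id}
An interventional distribution is identifiable in the class of all models with a given latent projection if and only if the ID algorithm succeeds.
\end{theorem}

The proofs of necessity exhibit one finely tuned pair of models with equal observed distributions and different effects. In causal discovery, finely tuned models are routinely set aside by assuming faithfulness. The usual defence is that faithfulness is generic, and this has been established without parametric assumptions.

\begin{theorem}[\citealp{boeken2024}]\label{thm:bfm}
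For every DAG, faithfulness holds on a subset of the Markov distributions that is open and dense in total variation.
\end{theorem}

Whoever accepts this defence should be allowed to discard an atypical set when identifying effects too. In parametric models the gain is large. In linear models, every effect in a bow-free graph is generically identifiable \citep{brito2002}, and so are many others \citep{foygel2012}. With finite latent variables, generic rank conditions can identify the whole network up to labels \citep{allman2009,allman2015,kuroki2014}. For continuous variables, rank conditions are replaced by completeness conditions \citep{hu2008,miao2018}, which are generic as well \citep{andrews2017}. What has been missing is a counterpart of Theorem~\ref{thm:id} that says exactly how far such arguments reach. As \citet{shpitser2023} point out, completeness theorems for generic identification have been hard to obtain even in linear Gaussian models.

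We use the topological notion of typicality, as \citet{boeken2024} do.

\begin{definition}
A set of networks is \emph{typical} if it is comeager, that is, if it contains a countable intersection of dense open sets. A functional $\theta$ is \emph{identifiable on} a set $S$ if any two networks in $S$ with the same data have the same value of $\theta$. It is \emph{typically identifiable} if it is identifiable on some typical set.
\end{definition}

The typical set may be chosen freely. It may depend on the graph and on $\theta$, it may constrain the latent variables, and it may combine countably many conditions. We work with smooth positive densities and the $C^\infty$ topology. Observed variables take values in finite sets or cubes, and latent variables in cubes of any dimension. Our main result, Theorem~\ref{thm:typical}, says:
\begin{quote}
\textbf{For every DAG, a continuous functional that is typically identifiable is identifiable on all networks.}
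\end{quote}
The data may consist of any collection of observational and experimental distributions. The theorem also covers partial identification: for typical data, the explanations that satisfy a typical assumption are dense among all explanations, so sharp bounds do not move.

Two characterisations follow. A causal effect is typically identifiable if and only if the ID algorithm, or its extension to experiments, succeeds. Otherwise the effect is not identifiable on any non-meager Borel set (Theorem~\ref{thm:effects}). Two graphs are distinguishable on typical networks if and only if they entail different nested Markov constraints (Theorem~\ref{thm:graphs}). The latter result marks the exact limit of what assumptions like faithfulness can do for causal discovery in this setting.

The main technical result is that the map from networks to data is open (Theorem~\ref{thm:open}). This is not an instance of the implicit function theorem, since the derivative of the map can be very degenerate. Instead we add rapidly oscillating functions of the latent variables to the mechanisms. They are invisible in the data except through one prescribed product, which gives a triangular system that can be solved exactly.

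\medskip
The closest earlier results are the following. \citet{evans2018} shows that for finite observed variables the marginal model and the nested Markov model agree up to inequalities. That is a statement about the image of the map, whereas we need to lift changes of the data near \emph{every} network. We borrow from his proof the device of letting a child cancel a factor contributed by its parent. The causal hierarchy theorems of \citet{bareinboim2022} and \citet{ibeling2021} show that a typical model has a competitor that agrees with it on one level of the hierarchy and not on the next. This does not rule out typical identification, because the competitor may be atypical; a faithful network has unfaithful competitors on larger graphs too. Our oscillations are smooth relatives of the parity constructions behind Theorem~\ref{thm:id}, and the idea of obtaining a slowly varying term from a product of fast oscillations goes back to \citet{nash1954}.

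\medskip
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the main theorem and the proof of openness. Sections~\ref{sec:effects} and~\ref{sec:graphs} treat causal effects and causal graphs. Section~\ref{sec:discussion} discusses the role of the hypotheses and the consequences for proxy methods.

\section{Technical prerequisites}\label{sec:prelim}
Let $G$ be a DAG with observed vertices $V$ and latent vertices $W$, and put $d:=|V\cup W|$. Latent vertices may have parents. Each sample space $\cX_v$ is a finite set with at least two points or a cube $[0,1]^{d_v}$ with $d_v\ge1$, and \emph{latent sample spaces are cubes}. We write $dx_v$ for the uniform probability measure on $\cX_v$.

For a set $B$ of vertices, $C^\infty(\cX_B)$ is the space of functions on $\cX_B:=\prod_{v\in B}\cX_v$ that are smooth in the continuous coordinates. Let $\|f\|_r$ be the largest absolute value of a derivative of $f$ of order at most $r$. For a tuple of functions we take the maximum. These norms make $C^\infty(\cX_B)$ a separable Fr\'echet space. They satisfy $\|fg\|_r\le 2^r\|f\|_r\|g\|_r$, and do not increase when a variable is integrated out.

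\begin{definition}
A \emph{signed network} is a tuple $m=(k_v)_{v\in V\cup W}$ of kernels $k_v\in C^\infty(\cX_{\{v\}\cup\pa(v)})$ with $\int k_v\,dx_v=1$. It is a \emph{network} if all $k_v$ are strictly positive. The sets of signed networks and of networks are denoted by $\SN_G$ and $\BN_G$.
\end{definition}

Thus $\BN_G$ is an open convex subset of the closed affine space $\SN_G$, and is a Polish space. Signed networks are only a tool in the proofs. For standard facts about Baire category we refer to \citet{kechris1995}.

\subsection{Interventional densities and data}
For $A\subseteq V$, let $W_A$ be the set of latent vertices with a directed path to $A$ on which only the endpoint is observed. Put $\bar A:=A\cup W_A$, and note that $\bar A$ contains every latent parent of each of its members. Define
\begin{equation}\label{eq:q}
q^m_A(x_V):=\int\prod_{v\in A\cup W}k_v\;dx_W=\int\prod_{v\in\bar A}k_v\;dx_{W_A}.
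\end{equation}
The second equality follows by integrating out $W\setminus W_A$ in reverse topological order. For a network, $q_A^m$ is the density of $X_A$ under $\Do(x_{V\setminus A})$. In particular $q^m_V$ is the observational density.

Let $\Pa(A)$ be the set of observed vertices that have a child in $\bar A$. A \emph{sink} of $A$ is an element of $A\setminus\Pa(A)$; the topologically last vertex of $A$ is one. Join $a,a'\in A$ if $W_{\{a\}}\cap W_{\{a'\}}\neq\emptyset$. The resulting components are the \emph{districts} of $A$, and $A$ is \emph{connected} if it has exactly one district. These are the usual parents, sinks and districts in the latent projection of $G$. For every signed network the functions $q_A=q_A^m$ satisfy:
\begin{itemize}
\item[(Q1)] $q_A$ depends only on $x_{A\cup\Pa(A)}$;
\item[(Q2)] $q_A=\prod_D q_D$, where $D$ ranges over the districts of $A$ (so $q_\emptyset=1$);
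\item[(Q3)] $\int q_A\,dx_b=q_{A\setminus\{b\}}$ for every sink $b$ of $A$.
\end{itemize}
Indeed, (Q1) is read off from \eqref{eq:q}, (Q2) holds because distinct districts involve disjoint sets of latent variables, and (Q3) holds because $x_b$ occurs only in the factor $k_b$.

A \emph{design} is a non-empty family $\cA$ of subsets of $V$, and the \emph{data map} is
\[
\pi(m):=(q_A^m)_{A\in\cA}.
\]
So $A\in\cA$ means that the outcomes of all interventions on $V\setminus A$ are known. Observational data correspond to $\cA=\{V\}$. We fix an arbitrary design throughout.

Call a family of subsets of $V$ \emph{closed} if it is closed under passing to a district and under deleting a sink. Let $\cR$ be the smallest closed family containing $\cA$. Let $\cN_G$ be the set of families $(q_A)_{A\in\cA}$ of positive functions in $C^\infty(\cX_V)$ that extend to a family $(q_B)_{B\in\cR}$ of such functions satisfying (Q1)--(Q3). For $\cA=\{V\}$ this is the smooth positive part of the nested Markov model \citep{richardson2023}, in the recursive form used by \citet{evans2018}. The set $\cN_G$ depends on $G$ only through its latent projection, and $\pi$ maps $\BN_G$ continuously into $\cN_G$. The next lemma is due to \citet{tian2002b}.

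\begin{lemma}\label{lem:tian}
For $q\in\cN_G$ and $B\in\cR$, the function $q_B$ is obtained from $q$ by a finite sequence of integrations, products and quotients that does not depend on $q$. Hence $q_B$ is unique and continuous in $q$, and $\cN_G$ is Polish.
\end{lemma}
\begin{proof}
Deleting a sink is an integration, by (Q3). To pass to a district, list $B\in\cR$ in topological order as $b_1,\dots,b_n$ and put $B_i:=\{b_1,\dots,b_i\}$. For each district $D$ of $B$, the sets $B_i$ and $D\cap B_i$ arise from $B$ and $D$ by deleting sinks. By (Q2) we have $q_{B_i}=\prod_Dq_{D\cap B_i}$, so telescoping gives $q_D=\prod_{i:\,b_i\in D}q_{B_i}/q_{B_{i-1}}$.

Fix one such formula for each $B\in\cR\setminus\cA$. The formulas are defined and continuous on the open set of all positive families $q$. The set $\cN_G$ is the closed subset on which their values satisfy (Q1)--(Q3).
\end{proof}

\subsection{Expansions}
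For each vertex fix an orthonormal basis $(\phi_{v,i})_i$ of $L^2(\cX_v)$ with $\phi_{v,0}=1$. On cubes we take products of Legendre polynomials, indexed by their vectors of degrees. For $\alpha=(\alpha_v)_{v\in B}$ put $\phi_\alpha:=\prod_v\phi_{v,\alpha_v}$ and $\hat f(\alpha):=\int f\phi_\alpha\,dx_B$. Let $\wt\alpha$ be the product of $1+j$ over all integer entries $j$ of $\alpha$. Then $\sum_\alpha\wt\alpha^{-2}<\infty$, and for all $r,s$ there are $c,r'$ with
\begin{equation}\label{eq:legendre}
\|\phi_\alpha\|_r\le c\,\wt\alpha^{2r+1},\qquad |\hat f(\alpha)|\le c\,\wt\alpha^{-s}\|f\|_{r'}.
\end{equation}
The first bound follows from Markov's inequality for derivatives of polynomials. The second follows by repeated integration by parts, because the Legendre polynomial of degree $j$ is an eigenfunction of the symmetric operator $f\mapsto-(t(1-t)f')'$ with eigenvalue $j(j+1)$. In particular, expansions of smooth functions converge in $C^\infty$.

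A signed network has \emph{degree at most $N$} if each kernel is a polynomial of degree at most $N$ in each latent coordinate. Given $m\in\SN_G$, let $m^{(N)}$ be obtained by deleting all terms of higher degree from the expansions of the kernels. The condition $\int k_v\,dx_v=1$ says that the constant term is $1$ and that all other terms with $\alpha_v=0$ vanish. So $m^{(N)}$ is again a signed network, and by \eqref{eq:legendre}
\begin{equation}\label{eq:trunc}
N^s\|m^{(N)}-m\|_r\to0\quad\text{as }N\to\infty,\text{ for all }r,s.
\end{equation}

\subsection{Examples of typical assumptions}
The following lemma is a version of the interpolation argument of \citet{boeken2024}.

\begin{lemma}\label{lem:lines}
Let $\Phi:\BN_G\to\mathbb R$ be continuous, real analytic along lines, and not identically zero. Then $\{\Phi\ne0\}$ is open and dense.
\end{lemma}
\begin{proof}
Let $\Phi(m_1)\neq0$ and $m_0\in\BN_G$. The function $\lambda\mapsto\Phi((1-\lambda)m_0+\lambda m_1)$ is analytic on an open interval containing $[0,1]$ and non-zero at $1$. Its zeros are therefore isolated.
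\end{proof}

So any countable list of satisfiable analytic inequations is a typical assumption.

\begin{example}[Faithfulness]
For a network, a conditional independence between disjoint sets is a family of polynomial identities in the kernels. By Lemma~\ref{lem:lines}, faithfulness to $G$ is open and dense once each $d$-connection is a dependence in some network. To find one, take a positive faithful binary network \citep{meek1998}, split each $\cX_v$ into two parts, and spread each binary value uniformly over one part. Smoothing the kernels approximates the resulting distribution in total variation. Conditional dependence is open in that metric \citep{lauritzen2024}.
\end{example}

\begin{example}[Completeness]\label{ex:complete}
Let $w$ be the only parent of $v$, and let both take values in cubes. Call $k_v$ \emph{complete} if $\nu\mapsto\int k_v(\cdot\mid x_w)\,\nu(dx_w)$ is injective on finite signed measures. This is typical. For an index $\beta$ and $n\ge1$, let $O_{\beta,n}$ be the set of networks for which no $\nu$ with $\|\nu\|\le1$ and $|\int\phi_{w,\beta}\,d\nu|\ge1/n$ is mapped to zero. It is open, since these $\nu$ form a weak$^*$ compact set. To see that it is dense, replace $k_v$ by a partial sum of its expansion and add $\varepsilon\phi_{v,i}\phi_{w,\beta}$ for an index $i\ne0$ that does not occur in this sum. Polynomials separate measures, so $k_v$ is complete on $\bigcap_{\beta,n}O_{\beta,n}$.
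\end{example}

\section{Typical identifiability}\label{sec:main}
Our results rest on the following theorem, which is proved in Section~\ref{sec:open}.

\begin{theorem}\label{thm:open}
For every DAG $G$ and every design, the data map $\pi:\BN_G\to\cN_G$ is open.
\end{theorem}

\subsection{Typicality among the networks with given data}
\begin{theorem}\label{thm:typical}
Let $T\subseteq\BN_G$ be typical.
\begin{enumerate}
\item[(a)] There is a comeager set $\cN_T\subseteq\cN_G$ such that $T\cap\pi^{-1}(q)$ is dense in $\pi^{-1}(q)$ for all $q\in\cN_T$. The set $\pi^{-1}(\cN_T)$ is typical.
\item[(b)] If $\pi(m)=\pi(m')$, then for all neighbourhoods $U$ of $m$ and $U'$ of $m'$ there are networks in $T\cap U$ and $T\cap U'$ with the same data.
\item[(c)] Let $\theta$ be a continuous map from $\BN_G$ to a Hausdorff space. If $\theta$ is identifiable on $T$, then it is identifiable on $\BN_G$. In any case, the identified sets $\theta(T\cap\pi^{-1}(q))$ and $\theta(\pi^{-1}(q))$ have the same closure for all $q\in\cN_T$.
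\end{enumerate}
\end{theorem}
\begin{proof}
Given Theorem~\ref{thm:open}, part (a) is the Kuratowski--Ulam theorem for open maps \citep[see][Appendix~A]{melleray2013}. We include the short argument. Let $T\supseteq\bigcap_iO_i$ with $O_i$ open and dense, and let $(U_j)$ be a countable base of $\BN_G$. The set $\pi(U_j\cap O_i)$ is open, and by continuity it is dense in $\pi(U_j)$. Hence $\pi(U_j)\setminus\pi(U_j\cap O_i)$ lies in the boundary of an open set and is nowhere dense. Let $\cN_T$ be the complement of the union of these sets.

For $q\in\cN_T$, every $U_j$ that meets $\pi^{-1}(q)$ meets $O_i\cap\pi^{-1}(q)$. So each $O_i$ is open and dense in the Polish space $\pi^{-1}(q)$, and Baire's theorem applies. Preimages of dense open sets under a continuous open map are dense and open, so $\pi^{-1}(\cN_T)$ is typical.

For (b), take $U$ and $U'$ open. The set $\pi(U)\cap\pi(U')$ is open and non-empty, so it contains some $q\in\cN_T$. By (a), $T\cap\pi^{-1}(q)$ meets both $U$ and $U'$.

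For (c), suppose that $\pi(m)=\pi(m')$ and $\theta(m)\ne\theta(m')$. Choose $U,U'$ with disjoint images under $\theta$. Then (b) shows that $\theta$ is not identifiable on $T$. The last claim follows from (a) and continuity.
\end{proof}

\subsection{The data map is open}\label{sec:open}
The mechanism of the proof is visible in a small case.

\begin{example}
Let a uniform latent variable $t\in[0,1]$ be the only parent of three observed variables, whose kernels are constant in $t$ on an interval $J$. Let $\rho_1,\rho_2$ be Rademacher functions on $J$, extended by zero, and put $\rho_3:=\rho_1\rho_2$. Add $\varepsilon_if_i(x_i)\rho_i(t)$ to the $i$-th kernel, where $\int f_i\,dx_i=0$. Any product of one or two of the $\rho_i$ has integral zero. So the observational density changes by exactly $\varepsilon_1\varepsilon_2\varepsilon_3|J|\,f_1f_2f_3$.
\end{example}

In general the kernels are nowhere constant. We therefore truncate them at degree $N$ and use oscillations that annihilate polynomials. It is essential that their size grows only polynomially in $N$, since the truncation error \eqref{eq:trunc} can then be corrected as well.

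\begin{lemma}\label{lem:osc}
Let $\ell\ge2$ and $L\ge1$ be integers and let $J\subseteq[0,1]$ be an open interval. There are smooth functions $\rho_1,\dots,\rho_\ell$ supported in $J$ such that
\begin{enumerate}
\item[(i)] $\int g\prod_{i\in S}\rho_i\,dt=0$ if $g$ is a polynomial of degree at most $L$ and $\emptyset\ne S\subsetneq\{1,\dots,\ell\}$;
\item[(ii)] $\int\prod_{i=1}^\ell\rho_i\,dt=1$;
\item[(iii)] $\|\rho_i\|_r\le c\,\big((L+2)^{\ell-1}/|J|\big)^{r+1}$, with $c$ depending only on $\ell$ and $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le n\le L+1$ let $\sigma(n)$ be proportional to $(-1)^n\binom{L+1}{n}$, scaled so that $\sum_n\sigma(n)^2=1$. Summing against $\sigma$ takes a finite difference of order $L+1$, which annihilates polynomials of degree at most $L$.

Put $\eta:=|J|/(L+2)^{\ell-1}$. Divide $J$ into intervals of length $\eta$ with left endpoints
\[
t_j:=\inf J+\eta\sum_{i<\ell}j_i(L+2)^{i-1},\qquad j\in\{0,\dots,L+1\}^{\ell-1}.
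\]
Let $s_i(j):=\sigma(j_i)$ for $i<\ell$ and $s_\ell(j):=\prod_{i<\ell}\sigma(j_i)$. Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi^\ell=1$, and set
\[
\rho_i(t):=\eta^{-1/\ell}\sum_js_i(j)\,\psi\big((t-t_j)/\eta\big).
\]
The summands have disjoint supports and $|s_i|\le1$, which gives (iii). Moreover, for $S\ne\emptyset$,
\[
\int g\prod_{i\in S}\rho_i\,dt=\eta^{1-|S|/\ell}\sum_j\Big(\prod_{i\in S}s_i(j)\Big)\int_0^1g(t_j+\eta u)\,\psi(u)^{|S|}\,du .
\]
For $g=1$ and $S=\{1,\dots,\ell\}$ this equals $(\sum_n\sigma(n)^2)^{\ell-1}=1$. For (i), note that the last integral is a polynomial of degree at most $L$ in each $j_i$. If $S$ is a proper subset, some $\sigma(j_i)$ occurs exactly once in the product: take $i\in S$ if $\ell\notin S$, and $i\notin S$ if $\ell\in S$. Summing over this $j_i$ gives zero.
\end{proof}

For a connected set $C\subseteq V$ define
\[
E_C:=\Big\{f\in C^\infty(\cX_{C\cup\Pa(C)}):\int f\,dx_b=0\text{ for every sink $b$ of }C\Big\}.
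\]
Call $\alpha=(\alpha_v)_{v\in C\cup\Pa(C)}$ \emph{admissible} if $\alpha_b\ne0$ for all sinks $b$ of $C$. The expansion of a function in $E_C$ contains only admissible $\alpha$. The next lemma distributes such a term over the kernels; compare the description of parametrising sets by symmetric differences in \citet{evans2018}.

\begin{lemma}\label{lem:split}
For every connected $C$ there is a finite set $I_C$ such that each admissible $\phi_\alpha$ can be written as
\[
\phi_\alpha=\sum_{\iota\in I_C}\;\prod_{v\in\bar C}a_{C,\alpha,\iota,v}.
\]
Here $a_{C,\alpha,\iota,v}$ is a smooth function of the observed variables in $\{v\}\cup\pa(v)$, its integral over $x_v$ vanishes if $v\in C$, and $\|a_{C,\alpha,\iota,v}\|_r\le c_r\wt\alpha^{2r+1}$.
\end{lemma}
\begin{proof}
On each observed space $\cX_z$ there are finitely many smooth functions $e_{z,i}$ with integral zero and $\sum_ie_{z,i}^2=1$. On a cube take $\cos2\pi t$ and $\sin2\pi t$ in the first coordinate. On a set with $n$ points take $\phi_{z,i}/\sqrt{n-1}$ for $1\le i<n$.

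Let $I_C$ consist of the choices $\iota$ of one such index $\iota_z$ for every $z\in C\cap\Pa(C)$. For each $z\in\Pa(C)$ fix a child $\chi(z)\in\bar C$. Assign factors to the vertices of $\bar C$ as follows:
\begin{itemize}
\item for a sink $z$ of $C$, assign $\phi_{z,\alpha_z}$ to $z$;
\item for $z\in C\cap\Pa(C)$, assign $e_{z,\iota_z}$ to $z$ and $e_{z,\iota_z}\phi_{z,\alpha_z}$ to $\chi(z)$;
\item for $z\in\Pa(C)\setminus C$, assign $\phi_{z,\alpha_z}$ to $\chi(z)$.
\end{itemize}
Let $a_{C,\alpha,\iota,v}$ be the product of the factors assigned to $v$. For $v\in C$ exactly one of them depends on $x_v$, and it has integral zero. The product over all $v$ is $\phi_\alpha\prod_ze_{z,\iota_z}^2$, which sums over $\iota$ to $\phi_\alpha$. The bound follows from \eqref{eq:legendre}.
\end{proof}

We can now construct the perturbation. In what follows, $\delta=(\delta_C)_C$ is a family with one entry $\delta_C\in E_C$ for each connected $C\subseteq V$.

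\begin{proposition}\label{prop:perturb}
Let $N\ge1$ and let $m$ be a signed network of degree at most $N$. There are signed networks $m[\delta]$, one for each $\delta$, with the following properties.
\begin{itemize}
\item[(P1)] For every $r$ there are $b,c,r'$, independent of $N$ and $m$, such that
\[
\|m[\delta]-m\|_r\le cN^b\|\delta\|_{r'}^{1/d}\qquad\text{whenever }\|\delta\|_{r'}\le1.
\]
\item[(P2)] For every $A\subseteq V$, the function $q_A^{m[\delta]}$ depends on $\delta$ only through the $\delta_C$ with $C\subseteq A$.
\item[(P3)] For connected $A$, the function $q_A^{m[\delta]}-\delta_A$ depends on $\delta$ only through the $\delta_C$ with $C\subsetneq A$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Construction.} Let $\Gamma$ be the set of triples $\gamma=(C,\alpha,\iota)$ with $C$ connected, $\alpha$ admissible and $\iota\in I_C$. Write $C_\gamma$ for the first entry. Choose pairwise disjoint open intervals $J_\gamma\subseteq[0,1]$ of length $c_0\wt\alpha^{-2}$, which is possible for a small constant $c_0>0$.

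Fix $\gamma=(C,\alpha,\iota)$. For $w\in W_C$, let $F(w,C)$ consist of $w$ and its children in $\bar C$. This set has at least two elements. Let $(\rho_{\gamma,w,v})_{v\in F(w,C)}$ be given by Lemma~\ref{lem:osc} with $J=J_\gamma$ and $L=dN$. We regard these as functions of the first coordinate $t_w$ of $x_w$. For $v\in\bar C$ put
\[
g_{\gamma,v}:=a_{\gamma,v}\prod_{w\in W\cap(\{v\}\cup\pa(v))}\rho_{\gamma,w,v}(t_w).
\]
This is well defined because $\bar C$ contains the latent parents of its members. We have $\int g_{\gamma,v}\,dx_v=0$, by Lemma~\ref{lem:split} if $v$ is observed and by Lemma~\ref{lem:osc}(i) if $v$ is latent.

Let the numbers $\varepsilon_{\gamma,v}$, $v\in\bar C$, have absolute value $|\hat\delta_C(\alpha)|^{1/|\bar C|}$, and put the sign of $\hat\delta_C(\alpha)$ on one fixed vertex. Their product is then $\hat\delta_C(\alpha)$. The kernels of $m[\delta]$ are
\begin{equation}\label{eq:perturb}
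k_v+\sum_{\gamma:\;v\in\bar C_\gamma}\varepsilon_{\gamma,v}\,g_{\gamma,v}.
\end{equation}

\emph{Size.} Fix $r$. By Lemmas~\ref{lem:osc}(iii) and~\ref{lem:split}, there are $b,c$ with $\|g_{\gamma,v}\|_r\le c(N\wt\alpha)^b$ for all $\gamma$ and $v$. Apply \eqref{eq:legendre} with $s=d(b+2)$. Since $|\bar C|\le d$, we obtain $c'$ and $r'$ with
\[
|\varepsilon_{\gamma,v}|\le c'\,\wt\alpha^{-b-2}\,\|\delta\|_{r'}^{1/|\bar C|}.
\]
So the series \eqref{eq:perturb} converges absolutely in every norm, $m[\delta]$ is a signed network, and (P1) holds.

\emph{Triangularity.} Insert \eqref{eq:perturb} in the last expression of \eqref{eq:q} and expand the product. The expansion converges absolutely and uniformly. A term is specified by choosing, for each $v\in\bar A$, either the original kernel $k_v$ or an index $\gamma$ with $v\in\bar C_\gamma$. Consider a term whose integral is not identically zero, and an index $\gamma=(C,\alpha,\iota)$ that occurs in it. Let $Z\subseteq\bar A\cap\bar C$ be the set of vertices at which $\gamma$ is chosen. We claim that $Z=\bar C$.

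Let $w\in W_C$ be such that $S:=Z\cap F(w,C)$ is non-empty. Then $w$ is a member of $\bar A$ or a parent of one, so $w\in W_A$ and $t_w$ is integrated out. Only the factors at $w$ and at its children involve $t_w$. If one of these factors used an index $\gamma'\ne\gamma$, it would vanish for $t_w\notin J_{\gamma'}$. The factors at $S$ vanish for $t_w\notin J_\gamma$, so the term would be zero. Hence each of these factors either belongs to $S$ or is an original kernel. As a function of $t_w$, the integrand is therefore $\prod_{v\in S}\rho_{\gamma,w,v}$ times a polynomial of degree at most $dN$. By Lemma~\ref{lem:osc}(i), $S=F(w,C)$.

So $Z$ is non-empty and contains every set $F(w,C)$ that it meets. Each $w\in W_{\{a\}}$ with $a\in C$ is linked to $a$ by a chain of such sets, along a directed path. Since $C$ is connected, these sets link all of $\bar C$. Thus $Z=\bar C$, as claimed. (If $W_C=\emptyset$, then $\bar C$ is a single vertex and the claim is trivial.)

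The claim gives $\bar C\subseteq\bar A$, hence $C\subseteq A$, which proves (P2). If $A$ is connected, it also shows that the only surviving terms that involve $\delta_A$ are those in which a single $\gamma=(A,\alpha,\iota)$ is chosen at every vertex of $\bar A$. By Lemmas~\ref{lem:osc}(ii) and~\ref{lem:split}, their integrals sum to
\[
\sum_{\alpha}\sum_\iota\hat\delta_A(\alpha)\prod_{v\in\bar A}a_{A,\alpha,\iota,v}=\sum_\alpha\hat\delta_A(\alpha)\,\phi_\alpha=\delta_A .
\]
This proves (P3).
\end{proof}

Next we solve the triangular system. Let $\delta^{<C}$ be the family that agrees with $\delta$ on proper subsets of $C$ and is zero elsewhere.

\begin{lemma}\label{lem:solve}
Let $m$ be a signed network of degree at most $N$, let $\cF$ be a closed family, and let $(q_B)_{B\in\cF}$ be smooth functions satisfying (Q1)--(Q3). Choose $\delta_C\in E_C$ arbitrarily for connected $C\notin\cF$. For connected $C\in\cF$ define, in order of increasing size,
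\begin{equation}\label{eq:rec}
\delta_C:=q_C-q_C^{m[\delta^{<C}]}.
\end{equation}
Then $\delta_C\in E_C$ for all $C$, and $q_B^{m[\delta]}=q_B$ for all $B\in\cF$.
\end{lemma}
\begin{proof}
We show by induction over connected $C\in\cF$ that $\delta_C\in E_C$, and that $q_C^{m[\delta']}=q_C$ whenever $\delta'$ agrees with $\delta$ on the subsets of $C$.

By (Q1), $\delta_C$ depends only on $x_{C\cup\Pa(C)}$. Let $b$ be a sink of $C$. The districts $D$ of $C\setminus\{b\}$ lie in $\cF$ and are proper subsets of $C$. By (Q3), (Q2) and the induction hypothesis,
\[
\int\delta_C\,dx_b=\prod_Dq_D-\prod_Dq_D^{m[\delta^{<C}]}=0.
\]
So $\delta_C\in E_C$, and (P3) gives $q_C^{m[\delta']}=\delta_C+q_C^{m[\delta^{<C}]}=q_C$. This completes the induction. The identity for all $B\in\cF$ now follows from (Q2).
\end{proof}

Finally we remove the bound on the degree. Given integers $N_n\to\infty$, call a sequence $(f_n)$ \emph{negligible} if $N_n^s\|f_n\|_r\to0$ for all $r$ and $s$.

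\begin{lemma}\label{lem:limit}
Let $m\in\BN_G$ and $N_n\to\infty$. Let $q^n\in\cN_G$ be such that $q^n_B-q_B^m$ is negligible for all $B\in\cR$, and let $\delta^n_C\in E_C$ be negligible for all connected $C\notin\cR$. Complete $\delta^n$ by applying Lemma~\ref{lem:solve} to $m^{(N_n)}$, $\cR$ and $q^n$, and put $m_n:=m^{(N_n)}[\delta^n]$. Then $m_n\to m$, and for large $n$ we have $m_n\in\BN_G$ and $\pi(m_n)=q^n$.
\end{lemma}
\begin{proof}
If a sequence of families $\zeta^n$ is negligible, then so is $m^{(N_n)}[\zeta^n]-m$, by (P1) and \eqref{eq:trunc}. Since \eqref{eq:q} is multilinear in the kernels and bounded in each norm $\|\cdot\|_r$, the sequence $q_C^{m^{(N_n)}[\zeta^n]}-q_C^m$ is then negligible too.

Apply this with $\zeta^n=(\delta^n)^{<C}$. By induction on $|C|$, both terms in \eqref{eq:rec} differ from $q^m_C$ by a negligible sequence, so every $\delta^n_C$ is negligible. Taking $\zeta^n=\delta^n$ gives $m_n\to m$. The remaining claims follow from the openness of $\BN_G$ in $\SN_G$ and Lemma~\ref{lem:solve}.
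\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $U\subseteq\BN_G$ be open, let $m\in U$, and let $q^n\to\pi(m)$ in $\cN_G$. It suffices to show that $q^n\in\pi(U)$ for large $n$. By Lemma~\ref{lem:tian}, $q_B^n\to q_B^m$ for all $B\in\cR$. Let $N_n$ be the largest $N\in\{1,\dots,n\}$ with
\[
\max_{B\in\cR}\|q^n_B-q^m_B\|_N\le N^{-N},
\]
or $1$ if there is none. Then $N_n\to\infty$, and these differences are negligible. Lemma~\ref{lem:limit}, with $\delta_C^n=0$ for $C\notin\cR$, gives $m_n\in U$ with $\pi(m_n)=q^n$ for large $n$.
\end{proof}

\section{Causal effects}\label{sec:effects}
Fix disjoint sets $I,Y\subseteq V$ with $Y\ne\emptyset$, and a value $x_I$. Let $\theta(m)\in C^\infty(\cX_Y)$ be the density of $X_Y$ under $\Do(x_I)$. Let $A$ consist of $Y$ and all observed vertices with a directed path to $Y$ that avoids $I$. Then $\Pa(A)\subseteq A\cup I$, and $A$ arises from $V\setminus I$ by deleting sinks. So
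\begin{equation}\label{eq:effect}
\theta(m)=\int q_A^m\,dx_{A\setminus Y}=\int\prod_Dq^m_D\;dx_{A\setminus Y},
\end{equation}
where $D$ ranges over the districts of $A$. For observational data, the ID algorithm checks whether all these districts lie in $\cR$. For general designs, the same condition is checked by the algorithms of \citet{lee2019} and \citet{kivva2022}. The proof below does not use the completeness of any of them.

\begin{theorem}\label{thm:effects}
If every district of $A$ lies in $\cR$, then $\theta$ is identifiable on $\BN_G$. Otherwise, every set with the Baire property (in particular, every Borel set) on which $\theta$ is identifiable is meager.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:effect} and Lemma~\ref{lem:tian}. Suppose that some district $D$ of $A$ is not in $\cR$.

For $v\in A$ let $\varphi_v$ be a non-constant basis function on $\cX_v$. For each $z\in A\setminus Y$ choose $\tau(z)\in A$ with $z\in\Pa(\{\tau(z)\})$. Put
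\[
f_v:=\varphi_v\prod_{z:\,\tau(z)=v}\varphi_z,\qquad h:=\prod_{v\in D}f_v,\qquad\varphi_Y:=\prod_{y\in Y}\varphi_y .
\]
The variable of a sink $b$ of $D$ occurs in $h$ only through one factor $\varphi_b$, so $h\in E_D$. With $x_I$ fixed, define on $\SN_G$
\[
\Lambda(m):=\int\varphi_Y\,h\,q^m_{A\setminus D}\;dx_A .
\]

\emph{Step 1: $\Lambda\ne0$ on a dense subset of $\BN_G$.} The functions $q_B:=\prod_{v\in B\cap A}(1+f_v)$, $B\subseteq V$, satisfy (Q1)--(Q3). Apply Lemma~\ref{lem:solve} to the network with all kernels equal to $1$, with $\cF$ the family of all subsets of $V$. This gives a signed network $m_*$ with $q^{m_*}_B=q_B$ for all $B$. Then
\[
\Lambda(m_*)=\sum_{D\subseteq B\subseteq A}\int\varphi_Y\prod_{v\in B}f_v\;dx_A .
\]
If $B\ne A$, let $z$ be the topologically last vertex of $A\setminus B$. Either $z\in Y$ or $\tau(z)\in B$, so $\varphi_z$ occurs exactly once and the integral vanishes. If $B=A$, the integrand is $\prod_{v\in A}\varphi_v^2$. Hence $\Lambda(m_*)=1$. On the line from any network to $m_*$, the function $\Lambda$ is a non-zero polynomial, so it is non-zero arbitrarily close to that network.

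\emph{Step 2: $\theta$ is not identifiable on any non-empty open set $U$.} Take $m\in U$ with $\Lambda(m)\ne0$. Apply Lemma~\ref{lem:limit} twice with $N_n=n$ and $q^n=\pi(m)$. The first time, set $\delta_C^n=0$ for all $C\notin\cR$. The second time, do the same except that $\delta^n_D=2^{-n}h$. We obtain sequences $m_n,m_n'\to m$, both with data $\pi(m)$ for large $n$.

By \eqref{eq:rec} and induction, the two families $\delta^n$ agree at every connected set that does not contain $D$. So (P2) and (P3) give
\[
q^{m_n'}_{A\setminus D}=q^{m_n}_{A\setminus D},\qquad q_D^{m_n'}=q_D^{m_n}+2^{-n}h .
\]
Since $q_A=q_D\,q_{A\setminus D}$, equation \eqref{eq:effect} yields
\[
\int\varphi_Y\big(\theta(m_n')-\theta(m_n)\big)\,dx_Y=2^{-n}\Lambda(m_n),
\]
which is non-zero for large $n$.

\emph{Step 3.} A non-meager set $S$ with the Baire property is comeager in some non-empty open set $U$. Then $T:=S\cup(\BN_G\setminus U)$ is typical. By Step 2, $U$ contains two networks with the same data and different effects. Choose neighbourhoods of them inside $U$ with disjoint images under $\theta$. By Theorem~\ref{thm:typical}(b), these contain two members of $T\cap U\subseteq S$ with the same data.
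\end{proof}

This is stronger than the failure of typical identifiability. An open assumption, such as a strict bound on the strength of confounding or a strict sign condition on a derivative of a kernel, cannot give point identification either. That remains so when it is combined with any typical assumption.

\section{Causal graphs}\label{sec:graphs}
Let $G$ and $H$ be DAGs with the same observed variables, observed sample spaces and design. Each has its own latent variables, and its own data map $\pi_G$ or $\pi_H$. Call them \emph{typically distinguishable} if there are typical sets $T_G\subseteq\BN_G$ and $T_H\subseteq\BN_H$ with $\pi_G(T_G)\cap\pi_H(T_H)=\emptyset$. Say that they \emph{entail the same nested Markov constraints} if $\pi_G(\BN_G)\subseteq\cN_H$ and $\pi_H(\BN_H)\subseteq\cN_G$.

\begin{theorem}\label{thm:graphs}
Two DAGs are typically distinguishable if and only if they do not entail the same nested Markov constraints. In that case $T_G$ and $T_H$ can be taken open and dense.
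\end{theorem}
\begin{proof}
Suppose that $\pi_G(m_1)\notin\cN_H$ for some $m_1\in\BN_G$. Apply the formulas of Lemma~\ref{lem:tian} for $H$ to $\pi_G(m)$. For $m=m_1$ the results violate one of (Q1)--(Q3), so two real numbers that these conditions require to be equal are different. Let $\Phi(m)$ be their difference. Then $\Phi$ is continuous and vanishes on $\pi_G^{-1}(\cN_H)$. It is analytic along lines, because integration, multiplication and division are analytic operations on the positive functions in the Banach algebra $C(\cX_V)$. By Lemma~\ref{lem:lines} we may take $T_G:=\{\Phi\ne0\}$ and $T_H:=\BN_H$. The case with $G$ and $H$ exchanged is the same.

Conversely, suppose that the graphs entail the same constraints. The set $O:=\pi_G(\BN_G)\cap\pi_H(\BN_H)$ is non-empty, since the two networks with all kernels equal to $1$ have the same data. By Theorem~\ref{thm:open}, $\pi_H(\BN_H)$ is open in $\cN_H$, which contains $\pi_G(\BN_G)$. So $O$ is open in $\pi_G(\BN_G)$, and hence in $\cN_G$. Likewise $O$ is open in $\cN_H$. For typical $T_G$ and $T_H$, the sets $\cN_{T_G}$ and $\cN_{T_H}$ of Theorem~\ref{thm:typical}(a) are therefore both comeager in the Polish space $O$. Any common point of them in $O$ lies in $\pi_G(T_G)\cap\pi_H(T_H)$.
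\end{proof}

In particular, graphs with the same latent projection are never typically distinguishable, even if all experiments on the observed variables are available. No typical assumption determines the number of latent variables, their dimensions, or the edges among them, beyond what the latent projection implies.

\section{Discussion}\label{sec:discussion}
For smooth positive networks with continuous latent variables, and for any design, typical assumptions achieve the following.
\begin{itemize}
\item They identify no additional continuous functional, and for typical data they tighten no bound (Thm.~\ref{thm:typical}).
\item They identify a causal effect exactly when the ID algorithm, or its extension to experiments, does (Thm.~\ref{thm:effects}).
\item They separate two graphs exactly when the nested Markov constraints differ (Thm.~\ref{thm:graphs}).
\end{itemize}
This explains why genericity helps in discovery and not in identification. Two graphs with different constraints can explain the same data only if one of the explanations lies in a nowhere dense set. Two explanations on the same graph can always follow each other under small changes, so no meager set contains all the ambiguity.

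The hypotheses matter in two ways. First, the latent variables cannot be finite. With a binary confounder and two binary proxies, the effect is identified under a rank condition \citep{miao2018}, but not when the proxies are uninformative.

Second, the $C^\infty$ topology cannot be replaced by total variation. Consider the graph $Z\to X\to Y$ with a latent common cause of the binary variables $X$ and $Y$, and with $Z\in[0,1]$. Equip the Markov distributions with almost everywhere positive densities with the total variation metric. For each $n$, the existence of a set $B$ with $P(X=1\mid Z\in B)>1-1/n$ is an open condition. It is also dense, as one sees by changing the kernel of $X$ on a small set of values of $Z$. If it holds for all $n$, then
\[
P(Y=1\mid\Do(X=1))=\sup_BP(X=1,Y=1\mid Z\in B),
\]
because the left side exceeds each term on the right by an amount between $0$ and $P(X=0\mid Z\in B)$. So in total variation, `identification at infinity' \citep{heckman1990} is typical. It relies on mechanisms that become deterministic on rare events, which positivity and continuity on a compact space exclude.

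\subsection{Implications for proxy methods}
Let a latent $U\in[0,1]$ be a parent of binary variables $X\to Y$ and of two proxies $Z_1,Z_2\in[0,1]$, and suppose that the data are observational. Every member of $\cR$ that contains $Y$ contains $X$, so the second case of Theorem~\ref{thm:effects} applies to the effect of $X$ on $Y$. By Example~\ref{ex:complete}, both proxies are typically complete.

\citet{miao2018} identify this effect from completeness together with the existence of a bridge function. The networks that admit an integrable bridge function form an analytic set, which has the Baire property. By Theorem~\ref{thm:effects} this set is meager. The bridge equation is thus a structural restriction, like linearity, and cannot be defended in the way faithfulness is.

One published claim conflicts with our results. \citet[Theorem~3.2]{deaner2023} deduces from \citet{hu2008} that the effect is identified if both proxies are complete and $u\mapsto P(X=1\mid U=u)$ is injective. These conditions hold on a comeager subset of the open set where this function has a positive derivative. So by Theorem~\ref{thm:effects} they do not suffice. The underlying argument uses uniqueness of the spectral decomposition of an operator $K\Delta K^{-1}$, with $\Delta$ a multiplication operator. Injectivity of the compact operator $K$ does not make this operator bounded, and a further hypothesis is needed at that step.

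\subsection{Concluding remarks}
Our proof loses derivatives in (P1), so it does not apply to kernels of a fixed finite smoothness. We do not know whether typical identifiability and identifiability agree there. Nor do our results concern measure: a prior can give full probability to a meager set, so almost sure identification under a nonparametric prior is a separate question. Finally, for graphs with both finite and continuous latent variables, the answer must combine Theorem~\ref{thm:open} with the algebraic theory of finite mixtures. A graphical criterion for that case remains to be found.

\end{document}
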